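# One Logarithm per Step: Minimax Limits of Multi-Step Forecasting with Encoder-Conditioned Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion forecasters are trained to denoise the next observation and are then used many steps ahead. Chen, Liu, Xu and Yang recently gave a polynomial rate for the one-step denoising risk and left the multi-step extension open. They assume bounded mixing data, a contractive $\gamma$-Hölder encoder, and a denoiser that is $\beta$-Hölder at the noise levels of a fixed schedule. We determine the minimax $n$-step rates under these assumptions, for series that are also Markov in the look-back window. Let $L_n$ be the $n$-fold iterated logarithm of the sample size $T$, truncated below at one. The Wasserstein error has exact order $1/L_n$, and for $n\ge2$ the excess denoising risk has exact order $L_{n-1}^{-2\min\{\beta,\gamma\}}$. The constants do not depend on $n$. We require $\gamma\ge1$, at least two observed and three hidden coordinates, a sufficiently large fixed Hölder radius, and a mixing-time bound between $n$ and $\sqrt T$. The sample complexity is thus a tower of exponentials whose height grows with the horizon. For fixed $n$, the same rates hold when transition densities are confined to $[1/2,3/2]$.

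## 1 Introduction

Conditional denoising diffusion models [2] are widely used for probabilistic forecasting. In the TimeGrad design [3], a recurrent network summarizes the recent history and a diffusion model draws the next observation. Longer forecasts come from feeding the draws back in.

Chen, Liu, Xu and Yang [1] apply this design to limit order books. For a series of length $T$ in $\mathbb R^d$ with a contractive $m$-dimensional hidden state, they bound the one-step excess denoising risk by
$$
\widetilde O_{\mathbb P}\Big(T^{-\frac{\beta}{d+m+2\beta}}+T^{-\frac{2\gamma\beta_0}{m+4\gamma\beta_0}}\Big),\qquad \beta_0=\min\{\beta,1\}.
$$
Here $\beta$ and $\gamma$ are the smoothness exponents of the denoiser and the encoder. Their experiments use twenty-step forecasts, and they list multi-step guarantees as future work.

Their smoothness assumption concerns the denoiser at finitely many positive noise levels. It allows the conditional law to have atoms, as returns and queue sizes do. It also creates a mismatch: the denoiser sees an observation only through Gaussian noise, while the encoder reads the same observation exactly one step later. We show that this mismatch costs one logarithm at every step.

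We make three contributions, all in the Markov version of their model and under the parameter restrictions of Assumption 4.1 and Theorem 4.3. (1) We find the minimax $n$-step Wasserstein and denoising risks, up to constants independent of $n$. The lower bounds apply to all estimators, including rollouts and direct multi-step methods. Already at two steps, no polynomial rate holds uniformly over the model. (2) We show that the longest learnable horizon is about $\log^*T$. For example, a twenty-step return can be 99% predictable while no rule trained on $T$ observations guarantees more than 51%, for every $T$ up to a tower of nineteen exponentials. (3) We show that, at each fixed horizon, the rates persist for rapidly mixing chains with nearly uniform transition densities.

Section 2 discusses earlier work and Section 3 defines the forecasting problem. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

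## 2 Related Work

*Theory for conditional diffusion models.* Polynomial rates for conditional distribution estimation are known when the clean conditional law is regular in the covariate [4–6]. For autoregressive diffusion, Wang et al. [7] obtain Kullback–Leibler bounds that add up over generation steps. They assume a given score accuracy and a score that is Lipschitz down to zero noise. Spitzer et al. [8] compare direct and cascaded generative forecasts. These works do not give multi-step minimax rates under the assumptions of [1].

*Error accumulation.* In imitation learning, one-step errors can grow quadratically with the horizon [9]. With continuous actions they can grow exponentially for smooth deterministic imitators [10]. In our setting each additional step changes the form of the rate. We know of no earlier forecasting lower bound of tower type.

*Deconvolution and moment matching.* Logarithmic rates are classical in Gaussian deconvolution [11]. We borrow two ideas from work on moment methods [12–14]. Polynomial approximation turns control of moments into control of Wasserstein distance, and laws with many equal moments are nearly identical after smoothing. The even and odd parts of a binomial law, which we use, are a standard pair of this kind. Our training data contain no added noise. The new step is to chain such pairs across scales inside one stationary process, and to prove a matching upper bound.

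## 3 Methodology

### 3.1 Forecasting target

Let $(y_t)_{t\in\mathbb Z}$ be stationary with values in $[-1,1]^d$. Its first coordinate $r_t$ plays the role of the return. The look-back window is
$$H_t=(y_{t-s+1},\dots,y_t)\in\mathcal H=[-1,1]^{sd}.$$
The target at horizon $n$ is the conditional law $\mu_n(\cdot\mid H_0)$ of $y_n$ given $H_0$.

### 3.2 Oracle denoisers

Fix a schedule $1>\bar\alpha_1>\dots>\bar\alpha_K>0$ and put $\kappa_k=\bar\alpha_k/(1-\bar\alpha_k)$. At level $k$, a target $y\sim\mu$ is observed as $v=\sqrt{\bar\alpha_k}\,y+\sqrt{1-\bar\alpha_k}\,\varepsilon$, with $\varepsilon$ standard Gaussian. Define
$$
Z_k(\mu,z)=\int e^{z\cdot y-\kappa_k|y|^2/2}\,\mu(dy).
$$
By Bayes' rule, the posterior mean of $y$ is $\nabla_z\log Z_k(\mu,z)$ at $z=\sqrt{\bar\alpha_k}\,v/(1-\bar\alpha_k)$. The best predictor of $\varepsilon$ is therefore
$$
g_\mu(v,k)=\frac{v-\sqrt{\bar\alpha_k}\,\nabla_z\log Z_k(\mu,z)}{\sqrt{1-\bar\alpha_k}}.\tag{1}
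$$
The $n$-step oracle is $g_n^\star(H,v,k)=g_{\mu_n(\cdot\mid H)}(v,k)$.

### 3.3 Training and evaluation

An estimator sees $\mathcal D=(y_1,\dots,y_T)$ and is evaluated on an independent copy of the process. For a forecast law $\widehat\mu$ and a noise predictor $\widehat g$, the losses are
$$
\begin{aligned}
\mathcal W_n(\widehat\mu)&=\mathbb E\big[W_1\big(\widehat\mu(\cdot\mid H_0),\mu_n(\cdot\mid H_0)\big)\,\big|\,\mathcal D\big],\\
\mathcal E_n(\widehat g)&=\mathbb E\big[|\widehat g(H_0,v,k)-g_n^\star(H_0,v,k)|^2\,\big|\,\mathcal D\big].
\end{aligned}
$$
Here $k$ is uniform on $\{1,\dots,K\}$ and $v$ is the noised version of $y_n$. Thus $\mathcal E_1$ is the excess risk of [1]. The law of an $n$-step rollout is one possible $\widehat\mu$.

Our upper bounds use a histogram. Divide $\mathcal H$ into congruent cubes, with $\lfloor T^{1/(8sd)}\rfloor$ along each axis. Let $\widehat\mu(\cdot\mid H)$ be the empirical law of those $y_{t+n}$, $s\le t\le T-n$, for which $H_t$ lies in the cube of $H$. If there are none, use the point mass at zero. The corresponding $\widehat g$ is given by (1).

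## 4 Theoretical Guarantees

*Notation.* Put
$$L_0=T,\qquad L_{j+1}=\max\{1,\log L_j\},\qquad \log^*T=\min\{j:L_j=1\}.$$
Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(j+1)=e^{\operatorname{tow}(j)}$, so that $L_j=1$ exactly when $T\le\operatorname{tow}(j)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{C^a}$ for the Hölder norm, with $C^1$ meaning Lipschitz as in [1].

**Assumption 4.1 (Statistical structure).** Fix $d\ge2$, $m\ge3$, $s\ge1$, $\beta>0$, $\gamma\ge1$, $\lambda\in(0,1)$ and $R\ge1$. The class $\mathcal P_b$ consists of the stationary processes in $[-1,1]^d$ with the following properties.

(i) The strong mixing coefficients satisfy $\alpha(i)\le e^{-i/b}$ for $i\ge1$.

(ii) Almost surely, $g_1^\star(H,v,k)=\bar g(\Gamma(H),v,k)$. Here $\Gamma:\mathcal H\to[-1,1]^m$ has $\|\Gamma\|_{C^\gamma}\le R$. For all $k$ and $r\ge0$, the $C^\beta$ norm of $\bar g(\cdot,\cdot,k)$ on $[-1,1]^m\times[-1-r,1+r]^d$ is at most $R(1+r)^R$.

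(iii) We have $\Gamma(u_1,\dots,u_s)=h_s$, where $h_0=0$ and $h_j=\Phi(Pu_j+h_{j-1})$. The linear map $P$ has norm at most $R$. The map $\Phi$ is $\lambda$-Lipschitz in the sup norm, and its $C^\gamma$ norm on $[-1-r,1+r]^m$ is at most $R(1+r)^R$.

(iv) The process is Markov of order $s$.

Write $a=\min\{\beta,\gamma\}$. Constants $c,C$, and those implied by $\asymp$, may depend on the fixed parameters and the schedule. Unless stated otherwise, they do not depend on $n$, $b$ or $T$.

**Remark 4.2.** Conditions (i)–(iii) are those of the hidden-state refinement in [1], with the constants named. Condition (iv) says that rolling out the true one-step law gives the true multi-step law. It shrinks the class, so our lower bounds also hold without it.

**Theorem 4.3 (Minimax multi-step rates).** *There is $R_0$, depending only on $d,m,s,\beta,\gamma,\lambda$ and the schedule, such that the following holds for $R\ge R_0$. For all $1\le n\le b\le\sqrt T$,*
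$$
\inf_{\widehat\mu}\sup_{\mathcal P_b}\mathbb E\,\mathcal W_n(\widehat\mu)\asymp\frac1{L_n}.\tag{2}
$$
*If also $n\ge2$, then*
$$
\inf_{\widehat g}\sup_{\mathcal P_b}\mathbb E\,\mathcal E_n(\widehat g)\asymp L_{n-1}^{-2a}.\tag{3}
$$
*The histogram attains both rates. The lower bounds do not require $b\le\sqrt T$.*

The denoising rate is $(\log T)^{-2a}$ at two steps and $(\log\log T)^{-2a}$ at three. The dimensions affect only the constants. In particular, the gain in the exponent from replacing $sd$ by $m$ disappears after the first step.

Since $\log^*L_n=(\log^*T-n)_+$, uniformity in $n$ gives the following consequence.

**Corollary 4.4 (Learnable horizon).** *Let $R\ge R_0$ and $2\le n_T\le b_T\le\sqrt T$. Each of the two minimax risks at horizon $n_T$ tends to zero if and only if $\log^*T-n_T\to\infty$.*

The construction also gives an explicit bound for predicting direction.

**Theorem 4.5 (Predictable returns that cannot be learned).** *Let $R\ge R_0$, $2\le n\le b$ and $T\le\operatorname{tow}(n-1)$. There is a finite family in $\mathcal P_b$, with $r_t\in\{-1,1\}$, that has two properties.*

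*(a) For each member, some function of $y_0$ equals $r_n$ with probability at least $0.99$.*

*(b) For every rule based on $(\mathcal D,H_0)$, there is a member under which the rule predicts $r_n$ correctly with probability at most $0.51$.*

This family has atomic conditional laws, and its range of dependence grows with $n$. At a fixed horizon, the rates require neither feature.

**Theorem 4.6 (Bounded densities).** *Fix $n\ge1$ and $b>0$. Restrict $\mathcal P_b$ to first-order Markov chains whose transition density, relative to the uniform law on $[-1,1]^d$, lies in $[1/2,3/2]$. Then (2) still holds, and so does (3) if $n\ge2$. Here $R_0$ and the constants may depend on $n$ and $b$.*

**Remark 4.7 (Proof idea).** A bit stored as the parity of a binomial digit with $N$ trials can be made to affect the denoiser by only $e^{-cN}$. That bit may therefore depend on a feature of the previous observation at scale $e^{-c'N}$ without violating smoothness. Our process moves a bit to an exponentially coarser scale at each step, until it appears in the return. The upper bound shows that no process in the class magnifies scales faster.

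## 5 Proofs

### 5.1 Upper bounds

We use three standard facts about Hölder norms on cubes. They are submultiplicative up to a constant. If $\psi$ is smooth and bounded together with its derivatives, then $\|\psi\circ F\|_{C^a}\le C(1+\|F\|_{C^a})^{\lceil a\rceil}$. Since $\gamma\ge1$, we also have $\|F\circ\Gamma\|_{C^a}\le C\|F\|_{C^\beta}$.

For $z\in\mathbb R^d$, let $\mathcal F_z$ consist of the function $y\mapsto e^{z\cdot y}$, the functions $y\mapsto e^{z\cdot y-\kappa_k|y|^2/2}$, and the products of the latter with a coordinate of $y$.

**Lemma 5.1.** *For $f\in\mathcal F_z$, the function $H\mapsto\mathbb E[f(y_1)\mid H_0=H]$ has a version with $C^a$ norm at most $Ce^{C|z|}$.*

*Proof.* Fix $k$, and write $\kappa=\kappa_k$ and $Z(H,z)=Z_k(\mu_1(\cdot\mid H),z)$. By (1) and (ii), there is a continuous function $M$ with
$$\|M(\cdot,z)\|_{C^a}\le C(1+|z|)^C$$
such that $M(H,\cdot)=\nabla_z\log Z(H,\cdot)$ for almost every $H$. This identity holds for all $z$, because both sides are continuous and the noised target has a positive density.

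Put $\Lambda(H,z)=\int_0^1z\cdot M(H,tz)\,dt$. For almost every $H$,
$$e^{\Lambda(H,z)}=Z(H,z)/Z(H,0)\le e^{\|z\|_1}.$$
Choose a smooth $\psi$, bounded together with its derivatives, that equals $e^u$ for $u\le0$. Then
$$V(H,z)=e^{\|z\|_1}\psi\big(\Lambda(H,z)-\|z\|_1\big)$$
is a version of $Z(H,z)/Z(H,0)$, and $\|V(\cdot,z)\|_{C^a}\le Ce^{C|z|}$.

For a standard Gaussian vector $G$,
$$\mathbb E_G Z(H,z+\sqrt\kappa G)=\int e^{z\cdot y}\mu_1(dy\mid H).$$
Taking $z=0$ gives $1/Z(H,0)=\mathbb E_GV(H,\sqrt\kappa G)$. The right side has bounded $C^a$ norm and is almost surely at least one. Composing it with a smooth function equal to $1/u$ on $[1,\infty)$ gives a version of $Z(H,0)$ with bounded $C^a$ norm.

The required conditional expectations are $Z(H,0)\,\mathbb E_GV(H,z+\sqrt\kappa G)$, $Z(H,0)V(H,z)$, and the coordinates of $Z(H,0)V(H,z)M(H,z)$. Each obeys the stated bound. ∎

Jackson's theorem [15] states that a function $F\in C^\sigma$ on a cube is within $CN^{-\sigma}\|F\|_{C^\sigma}$ of a polynomial of degree at most $N$ in each variable. Apply it in the variables $e^{u_i}$. For $F\in C^\sigma([-1,1]^D)$ and $N\ge1$, this gives
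$$
\Big\|F-\sum_{z\in\{0,\dots,N\}^D}c_ze^{z\cdot u}\Big\|_\infty\le CN^{-\sigma}\|F\|_{C^\sigma},\qquad
\sum_z|c_z|\le e^{CN}\|F\|_{C^\sigma}.\tag{4}
$$
For the second bound, expand the polynomial in the tensor Chebyshev basis of $[1/e,e]^D$. Each coefficient is at most $2^D$ times its sup norm. The monomial coefficients of each basis element have absolute sum at most $e^{CN}$.

By (iv), $(H_t)$ is a Markov chain. Its transition operator $\Pi$ is a contraction on $L^\infty$ of the stationary law.

**Lemma 5.2.** *Fix $\rho>0$. If $\|F\|_{C^a}\le1$ and $j\ge1$, there is $\widetilde F$ with*
$$\|\Pi^jF-\widetilde F\|_{L^\infty}\le C_\rho L_j^{-a},\qquad\|\widetilde F\|_{C^a}\le T^\rho.$$
*The constant does not depend on $j$.*

*Proof.* Let $z=(z_1,\dots,z_s)\in\{0,\dots,N\}^{sd}$. The operator $\Pi$ maps $H\mapsto e^{z\cdot H}$ to
$$(u_1,\dots,u_s)\mapsto e^{z_1\cdot u_2+\dots+z_{s-1}\cdot u_s}\,\mathbb E[e^{z_s\cdot y_1}\mid H_0=(u_1,\dots,u_s)].$$
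By Lemma 5.1, this has a version of $C^a$ norm at most $e^{CN}$. Hence (4) gives, for every $F\in C^a$, a function $F'$ with
$$
\|\Pi F-F'\|_{L^\infty}\le CN^{-a}\|F\|_{C^a},\qquad\|F'\|_{C^a}\le e^{C_1N}\|F\|_{C^a}.\tag{5}
$$

Starting from $F_0=F$, apply (5) with degrees $N_1,N_2,\dots$ to obtain $F_1,F_2,\dots$. Take
$$N_{i+1}=\lceil e^{A_1N_i}\rceil,\qquad A_1=\max\{1,(2C_1+1)/a\}.$$
The degrees at least double, so $\|F_i\|_{C^a}\le e^{2C_1N_i}$. For $i\ge1$, the error at step $i+1$ is at most $CN_{i+1}^{-a}e^{2C_1N_i}\le Ce^{-N_i}$. Since $\Pi$ is a contraction,
$$\|\Pi^jF-F_j\|_{L^\infty}\le CN_1^{-a}+C\sum_{i\ge1}e^{-N_i}\le CN_1^{-a}.$$

Choose $A_2\ge\max\{2,2C_1/\rho\}$ so large that $A_2\lceil e^{A_1x}\rceil\le e^{A_2x}$ for all $x\ge1$. If $L_j<A_2$, take $\widetilde F=0$. Otherwise set $N_1=\lfloor L_j/A_2\rfloor$. In this case $e^{L_i}=L_{i-1}$ for $1\le i\le j$, and induction gives $A_2N_j\le\log T$. Thus $\widetilde F=F_j$ has both properties. ∎

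*Proof of the upper bounds in Theorem 4.3.* Both losses of the histogram are bounded, so we may assume that $T$ is large. Fix $f\in\mathcal F_z$ and put $\phi(H)=\int f\,d\mu_n(\cdot\mid H)$. For a cube $Q$ of probability $p_Q>0$, let $\phi_Q=\mathbb E[f(y_n)\mid H_0\in Q]$. With hats denoting empirical versions,
$$p_Q|\widehat\phi_Q-\phi_Q|\le|\widehat p_Q(\widehat\phi_Q-\phi_Q)|+2\|f\|_\infty|\widehat p_Q-p_Q|.$$

Each term on the right is the modulus of an average of centered functions of $s+n$ consecutive observations. Ibragimov's inequality [16] states that $|\operatorname{Cov}(X,Y)|\le4\alpha(i)\|X\|_\infty\|Y\|_\infty$ for variables separated by lag $i$. The second moments are therefore at most
$$C\|f\|_\infty^2(s+n+b)/T\le C\|f\|_\infty^2T^{-1/2}.$$
There are at most $T^{1/8}$ cubes, and $|\widehat\phi_Q-\phi_Q|\le2\|f\|_\infty$. Hence
$$\mathbb E\sum_Qp_Q|\widehat\phi_Q-\phi_Q|^2\le C\|f\|_\infty^2T^{-1/8}.$$

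Set $\rho=\min\{a,1\}/(16sd)$. For any $\widetilde F\in C^a$, almost surely on $Q$,
$$|\phi-\phi_Q|\le2\|\phi-\widetilde F\|_{L^\infty}+CT^{-2\rho}\|\widetilde F\|_{C^a}.$$
We have $\phi=\Pi^{n-1}F$, where $F$ comes from Lemma 5.1. Take $\widetilde F=F$ if $n=1$, and use Lemma 5.2 otherwise. This yields
$$
\Big(\mathbb E\Big|\int f\,d(\widehat\mu-\mu_n)(\cdot\mid H_0)\Big|^2\Big)^{1/2}\le Ce^{C|z|}\delta_n,\tag{6}
$$
where $\delta_1=T^{-\rho}$ and $\delta_n=L_{n-1}^{-a}$ for $n\ge2$.

Let $Z$ and $\widehat Z$ be the transforms of $\mu_n$ and $\widehat\mu$ at a given noise level. Posterior means lie in $[-1,1]^d$ and $Z\ge ce^{-\|z\|_1}$, so
$$|\nabla\log\widehat Z-\nabla\log Z|\le Ce^{C|z|}\big(|\nabla\widehat Z-\nabla Z|+|\widehat Z-Z|\big).$$
Given $H_0$, the variable $z=\kappa_ky_n+\sqrt{\kappa_k}\,\varepsilon$ has density at most $Ce^{-c|z|^2}$. Integrating the square of (6) against this bound gives $\mathbb E\,\mathcal E_n(\widehat g)\le C\delta_n^2$.

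Finally, apply (4) with $\sigma=1$ to the test functions in Kantorovich duality, normalized to vanish at zero. By (6), there is $C_2\ge1$ with
$$\mathbb E\,\mathcal W_n(\widehat\mu)\le C/N+e^{C_2N}L_{n-1}^{-\rho}\qquad\text{for all }N\ge1.$$
Take $N=\lfloor\rho L_n/(2C_2)\rfloor$. If $N\ge1$, the right side is at most $C/L_n$. If $N=0$, then $L_n$ is bounded and the claim is immediate. ∎

### 5.2 A hard family

The construction has $J\ge2$ digits and a return amplitude $\eta$. We take
$$
(J,\eta)=(n+1,\,0)\ \text{ for (2)},\qquad (J,\eta)=(n,\,L_{n-1}^{-a})\ \text{ for (3)}.\tag{7}
$$

*Scales.* Let $q=\lceil\beta\rceil$, and let $A\ge200s$ be a large constant depending only on $q$ and $s$. For $1\le j\le J$, put
$$N_j=\lceil A(j^2+L_{J-j})\rceil,\qquad\ell_0=\min\{1,\kappa_1^{-1/2}\},\qquad\ell_j=\frac{\ell_{j-1}}{16N_j}.$$
The $N_j$ increase, and
$$
N_1\le3AL_{J-1},\qquad N_J\ge100(T+s+2J),\qquad\sum_jN_j^{-1}\le0.01.\tag{8}
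$$
We have $N_l\le3Al^2L_{J-l}$ and $\log L_{i+1}\le\frac12\log L_i$. For $1\le j<J$ and $A$ large, it follows that
$$
\log\frac{\ell_0}{\ell_{j+1}}\le(j+1)\log\big(48A(j+1)^2\big)+2\log L_{J-j-1}\le\frac{N_j}{16q}.\tag{9}
$$

*Digits and labels.* For $j<J$ and $u\in[-1,1]$, define the law $\pi_{j,u}$ of an integer $\xi$, together with a label, as follows.

- With probability $1/N_j$, a *reset* occurs. Then $\xi=\pm2N_j$ with a fair sign, and the label is that sign.
- Otherwise draw $\sigma\in\{\pm1\}^{N_j}$ with probability $2^{-N_j}(1+u\prod_i\sigma_i)$ and set $\xi=\sum_i\sigma_i$. The label is $\prod_i\sigma_i=(-1)^{(N_j-\xi)/2}$.

The label is a function of $\xi$. When $u=\pm1$, it equals $u$ unless there is a reset. The Laplace transform is
$$
\int e^{w\xi}\,\pi_{j,u}(d\xi)=\Big(1-\frac1{N_j}\Big)\big(\cosh^{N_j}w+u\sinh^{N_j}w\big)+\frac{\cosh(2N_jw)}{N_j}.\tag{10}
$$
The last digit is uniform on $\{1,\dots,N_J\}$. Its label is $\theta_\xi$, where $\theta\in\{\pm1\}^{N_J}$ is the unknown parameter.

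Store the digits as $x=\sum_j\ell_j\xi_j$, so that $|x|\le\ell_0/4$. The number $x/\ell_j$ is within $1/4$ of an integer congruent to $\xi_j$ modulo $16N_j$, and this residue determines $\xi_j$. Take a smooth bump that equals one on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Summing signed translates of it in the variable $x/\ell_j$ gives $\chi_j:\mathbb R\to[-1,1]$ with
$$\chi_j(x)=\text{label of digit }j,\qquad\|\chi_j^{(i)}\|_\infty\le C_i\ell_j^{-i}.$$
Only $\chi_J$ depends on $\theta$.

*The process.* Given the past, draw the digits of $x_t$ independently. The last is uniform, and $\xi_{t,j}\sim\pi_{j,\chi_{j+1}(x_{t-1})}$ for $j<J$. Set
$$y_t=(r_t,x_t,0,\dots,0),\qquad r_t=\eta\chi_1(x_{t-1}).$$

Realize these draws with i.i.d. seeds $\omega_{t,j}$. Then $\xi_{t,j}$ is a function of $\omega_{t,j},\omega_{t-1,j+1},\dots,\omega_{t-J+j,J}$. This defines a stationary first-order Markov chain, so (iv) holds. In both cases of (7), $y_t$ uses only seeds from times $t-n,\dots,t$. Hence $\alpha(i)=0$ for $i>n$, while $\alpha(i)\le1/4\le e^{-i/b}$ for $i\le n\le b$. This proves (i).

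**Lemma 5.3.** *Fix $\kappa=\kappa_k$. For $x\in\mathbb R$, let $X=\sum_j\ell_j\xi_j$ have independent digits, with $\xi_j\sim\pi_{j,\chi_{j+1}(x)}$ for $j<J$ and $\xi_J$ uniform. Put $Z(x,w)=\mathbb Ee^{wX-\kappa X^2/2}$. Then all derivatives of $\partial_z\log Z(x,z)$ of order at most $q$ are bounded on $\mathbb R^2$, uniformly in $J$, $T$ and $\theta$.*

*Proof.* First replace $\chi_{j+1}(x)$ by a free parameter $u_j\in[-1,1]$, and call the resulting transform $\mathcal Z(u,w)$. Write $\varphi_j(w)=\mathbb Ee^{w\ell_j\xi_j}$. Let $|\operatorname{Im}w|\le1$, $z=\operatorname{Re}w$ and $\zeta=w+\mathrm i\sqrt\kappa G$, with $G$ standard normal. By the Gaussian characteristic function and the bound $\kappa X^2\le1$,
$$\mathcal Z(u,w)=\mathbb E_G\prod_j\varphi_j(\zeta),\qquad\mathcal Z(u,z)\ge e^{-1}\prod_j\varphi_j(z).$$
For $j<J$, Jensen's inequality and the reset term in (10) give
$$\varphi_j(z)\ge\max\Big\{1,\ \frac{e^{2N_j\ell_j|z|}}{2N_j}\Big\}.$$

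The function $\mathcal Z$ is affine in each $u_l$. Let $\partial_S$ denote one differentiation in each $u_l$ with $l$ in a nonempty set $S$. This replaces the factors indexed by $S$ with $(1-1/N_l)\sinh^{N_l}(\ell_l\zeta)$. We always have
$$
|\varphi_l(\zeta)|\le\varphi_l(z),\qquad
|\sinh(\ell_l\zeta)|^{N_l}\le e^{N_l\ell_l|z|}\le2N_le^{-N_l\ell_l|z|}\varphi_l(z).\tag{11}
$$

Let $j=\max S$. If $\ell_j|z|\ge1/8$, then (11) bounds the $j$th factor by $2N_je^{-N_j/8}\varphi_j(z)$. If $\ell_j|z|<1/8$, then
$$\|\ell_j\zeta\|_{L^{N_j}}\le\tfrac18+\ell_j\big(1+\sqrt{\kappa N_j}\big)\le\tfrac14.$$
In this case the inequality $|\sinh t|\le|t|e^{|\operatorname{Re}t|}$ gives
$$\mathbb E_G|\sinh(\ell_j\zeta)|^{N_j}\le(e^{1/8}/4)^{N_j}\le e^{-N_j/8}\varphi_j(z).$$
Using (11) for the remaining factors, we obtain in both cases
$$
|\partial_S\mathcal Z(u,w)|\le e\,(2N_j)^{|S|}e^{-N_j/8}\,\mathcal Z(u,z).\tag{12}
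$$

Now substitute $u_l=\chi_{l+1}(x)$ and differentiate $i$ times in $x$, where $1\le i\le q$. Only sets with $|S|\le q$ contribute. At most $j^q$ of them have maximum $j$, and each has a coefficient bounded by $C\ell_{j+1}^{-q}$. By (9), (12) and $N_j\ge j^2$,
$$
|\partial_x^iZ(x,w)|\le C\sum_{j<J}(jN_j)^qe^{-N_j/16}\,Z(x,z)\le CZ(x,\operatorname{Re}w).\tag{13}
$$
The final bound also holds for $i=0$.

Since $|X|\le1$, we have $Z(x,z')\le eZ(x,z)$ whenever $|z'-z|\le1$. Cauchy's estimate on the unit disc around $z$ therefore bounds $|\partial_x^i\partial_z^{i'}Z|/Z$ for $i\le q$ and $i'\le q+1$. The required derivatives are polynomials in these ratios. ∎

*Verification of (ii) and (iii).* The one-step law is a product across coordinates. Its posterior mean is
$$\big(\eta\chi_1(x),\ \partial_z\log Z(x,z_2),\ 0,\dots,0\big),\qquad x=x_{t-1}.$$
By (7) and (8), $\|\eta\chi_1\|_{C^a}\le C\eta\ell_1^{-a}\le C$.

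Let $P$ send an observation $(r,x,\dots)$ to $(x,0,\dots,0)$. Define
$$
\Phi(x,\dots)=\begin{cases}(0,\lambda x,0,0,\dots,0),&\beta\le\gamma,\\ (0,\lambda x,c_1\eta\chi_1(x),0,\dots,0),&\gamma<\beta.\end{cases}
$$
In the second case $a=\gamma\ge1$, so a small constant $c_1\in(0,1]$ makes $\Phi$ $\lambda$-Lipschitz. The first state coordinate is always zero, and therefore $\Gamma(H_{t-1})=\Phi(Py_{t-1})$.

The denoiser reads $x$ from the second state coordinate. It computes $\eta\chi_1(x)$ itself when $\beta\le\gamma$, and otherwise reads this value linearly from the third coordinate. By (1) and Lemma 5.3, its $C^\beta$ norm on the set in (ii) is at most $C(1+r)$. None of these constants involves $R$. Thus the whole family lies in $\mathcal P_b$ once $R\ge R_0$.

### 5.3 Lower bounds

*Proof of the lower bounds in Theorem 4.3.* Draw $\theta$ uniformly, and let $I=\xi_{0,J}$ be the last digit of the test observation $x_0$.

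The pair $(\mathcal D,H_0)$ uses $\theta$ only at the last digits of training times $1-J,\dots,T$ and test times $1-s-J,\dots,-1$. These are at most $T+s+2J$ indices, and $I$ is independent of them. By (8), the event $\Omega$ that $I$ differs from all of them has probability at least $0.99$.

Condition on the training seeds, the test seeds up to time zero, and $(\theta_i)_{i\ne I}$. On $\Omega$, this fixes $(\mathcal D,H_0)$ and leaves $\theta_I$ a fair sign. The forecast is then fixed, while the true law $\mu_n(\cdot\mid H_0)$ is equally likely to be either of two laws $\mu^+,\mu^-$.

By the triangle inequality, the conditional Wasserstein error is at least $\frac12W_1(\mu^+,\mu^-)$. Under either law, the density of $z$ is bounded below on $[-1,1]^d$. Hence the conditional denoising error is at least
$$
c\inf_{z\in[-1,1]^d}\big|\nabla\log Z_1(\mu^+,z)-\nabla\log Z_1(\mu^-,z)\big|^2.\tag{14}
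$$

The label $\theta_I$ moves down one digit per step unless a reset replaces it with an independent fair sign. Consequently, for each $\theta$,
$$
\mathbb E_\theta[\chi_1(x_{J-1})\mid H_0]=p\,\theta_I,\qquad p=\prod_{j<J}(1-1/N_j)\ge0.99.\tag{15}
$$

For $J=n+1$, the function $\chi_1$ has Lipschitz constant at most $C/\ell_1\le CL_n$. Thus (15) gives $W_1(\mu^+,\mu^-)\ge c/L_n$, which proves (2).

For $J=n$, the return $r_n$ takes the values $\pm\eta$ and has conditional mean $p\eta\theta_I$. It uses seeds $\omega_{t,j}$ with $t+j=n$. The variable $x_n$ uses seeds with $t+j>n$, all of which have $t\ge1$. So $r_n$ and $x_n$ are independent given $H_0$.

With $\tau=\tanh(\eta z_1)$, the posterior means of $r_n$ under $\mu^\pm$ are therefore $\eta(\tau\pm p)/(1\pm p\tau)$. For $|z_1|\le1$ they differ by
$$\frac{2p\eta(1-\tau^2)}{1-p^2\tau^2}\ge c\eta.$$
By (14), the risk is at least $c\eta^2=cL_{n-1}^{-2a}$. ∎

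*Proof of Theorem 4.5.* Take $J=n$. Since $T\le\operatorname{tow}(n-1)$, we have $\eta=1$. By (15), the prediction $\chi_J(x_0)=\theta_I$ is correct with probability $(1+p)/2\ge0.99$. Under the uniform prior and on $\Omega$, the return $r_n$ is a fair sign given the information conditioned on above. Every learned rule thus has average success probability at most $\frac12+\frac12\mathbb P(\Omega^c)\le0.51$. ∎

**Remark 5.4.** The example needs only moderate numerical precision. By (9), each $x_t$ is specified by $O(\log T+n\log(n+1))$ bits.

### 5.4 Bounded densities

*Proof of Theorem 4.6.* The upper bounds follow from Section 5.1. For the lower bounds, keep (7) and the formula for $N_j$, but allow $A$ and all constants to depend on $n$ and $b$. Let $U$ be the uniform law on $[-1,1]$, and divide $[-1/2,1/2]$ into equal intervals $\Delta_1,\dots,\Delta_J$.

*Oscillating functions.* We use the classical cutoffs built from repeated box convolutions [17]. For $j<J$, let $\upsilon_j$ be the uniform density on $[-1/(2N_j),1/(2N_j)]$. Let $\Delta_j'$ be the middle half of $\Delta_j$, and put
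$$\psi_j(x)=\sin(2\pi N_jx)\,\big(\mathbf 1_{\Delta_j'}*\upsilon_j^{*D_j}\big)(x),\qquad D_j=\lfloor N_j/(4J)\rfloor.$$
The cutoff is supported in $\Delta_j$ and equals one on its middle quarter. For $A$ large,
$$|\psi_j|\le1,\qquad\int\psi_j^2\,dU\ge c,\qquad\|\psi_j^{(i)}\|_\infty\le CN_j^i\quad(i\le q).$$

The Laplace transform of $\upsilon_j$ at $w\pm2\pi\mathrm iN_j$ has modulus
$$\frac{|\sinh(w/(2N_j))|}{|w/(2N_j)\pm\pi\mathrm i|}.$$
This vanishes at $w=0$ and is at most $1/e$ for $|w|\le N_j$. Therefore $\int\psi_j\,dU=0$, and
$$
\Big|\int e^{wx}\psi_j(x)\,U(dx)\Big|\le e^{|\operatorname{Re}w|/2}\big(e^{-D_j}+\mathbf 1\{|w|>N_j\}\big).\tag{16}
$$

Divide $\Delta_J$ into $N_J$ equal cells. On cell $i$, let $\psi_J$ be $\theta_i$ times a rescaled copy of a fixed smooth bump with integral zero and sup norm one. Then $\psi_J$ also has mean zero, and $\|\psi_J^{(i)}\|_\infty\le CN_J^i$ for $i\le q$.

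*The chain.* Given $x_{t-1}=x$, draw the coordinates of $y_t$ independently. Relative to $U$, give $r_t$ and $x_t$ the densities
$$1+\delta\eta\psi_1(x)\,r,\qquad1+\delta\sum_{j<J}\psi_{j+1}(x)\psi_j(x'),$$
and make the other coordinates uniform. Here $\delta>0$ is a small constant.

The transition density lies in $[(1-\delta)^2,(1+\delta)^2]\subset[1/2,3/2]$. Doeblin's coupling gives $\alpha(i)\le(2\delta)^i\le e^{-i/b}$. The uniform law on the cube is stationary, because the $\psi_j$ have mean zero and disjoint supports.

*Smoothness.* Let $Z(x,w)$ be the transform of the second coordinate, and define $z$ and $\zeta$ as in Lemma 5.3. The density is bounded below, so $Z(x,z)\ge ce^{3|z|/4}$. We claim that
$$\Big|\mathbb E_G\int e^{\zeta x'}\psi_j(x')\,U(dx')\Big|\le Ce^{-c_0N_j}Z(x,z),$$
with $c_0>0$ independent of $A$. For $|z|\le N_j/2$, this follows from (16) and the Gaussian tail bound for $\mathbb P(|\zeta|>N_j)$. For $|z|>N_j/2$, it follows from $e^{|z|/2}\le e^{-N_j/8}e^{3|z|/4}$.

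Since $N_{j+1}\le3AJ^2e^{N_j/A}$, taking $A\ge q/c_0$ gives the final bound in (13), and hence the conclusion of Lemma 5.3.

The posterior mean under the density $1+\delta ur$ has bounded derivatives in $(u,z)$ for $|\delta u|\le1/2$, by the same Cauchy estimate. The case $u=0$ covers the uniform coordinates. Use the encoder of Section 5.2 with $\psi_1$ in place of $\chi_1$, taking $\delta\le c_1/2$ when $\gamma<\beta$. This verifies (ii) and (iii).

*Testing.* Draw $\theta$ uniformly. The likelihood of $(\mathcal D,H_0)$ involves $\theta_i$ only if cell $i$ contains a training value $x_t$ or a test value $x_t$ with $1-s\le t<0$. There are at most $T+s\le N_J/2$ such cells.

With probability at least $c$, the test value $x_0$ therefore lies in another cell $I$ and satisfies $|\psi_J(x_0)|\ge1/2$. On this event, $\theta_I$ is a fair sign given $(\mathcal D,H_0)$ and the other coordinates of $\theta$. The two-point argument of Section 5.3 applies.

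By orthogonality, $x_{J-1}$ given $x_0\in\Delta_J$ has density
$$1+c_2\psi_J(x_0)\psi_1,\qquad c_2=\delta^{J-1}\prod_{j=2}^{J-1}\int\psi_j^2\,dU\ge c.$$
For $J=n+1$, testing against $\psi_1$ gives $W_1(\mu^+,\mu^-)\ge c/N_1\ge c/L_n$.

For $J=n$, one more transition shows that $\mu^\pm$ have densities $1\pm ur$ on the cube, with $|u|\ge c\eta$. Let $m_1,m_2$ be the first two posterior moments of $r$ under the prior $U$. The posterior means of $r$ under $\mu^\pm$ differ by
$$\frac{2|u|(m_2-m_1^2)}{1-u^2m_1^2}\ge c\eta\qquad(|z_1|\le1).$$
Now (14) completes the proof. ∎

## 6 Conclusion

In the model of Assumption 4.1, each forecasting step adds one logarithm to the minimax rate. The one-step guarantee of [1] therefore has no uniform polynomial extension to longer horizons, whatever the architecture or training method. This is a worst-case statement about the assumptions, and it does not show that real order books behave like our examples. Polynomial multi-step guarantees need further structure, such as regularity of the clean transition law. Finding the sharp rates when the denoiser is controlled at every noise level, with a Hölder radius that grows as the noise vanishes, is a natural next question.
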